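\documentclass[11pt]{article}
\usepackage{amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{The Inverse Simpson Paradox at Its Sharpest\\
(How decisively can a comparison be overturned?)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $2\times2$ table with positive entries in which $A$ does at least as well as $B$ can be cut into $k\ge2$ strata that all favor $B$. For $k=2$, Percus and Percus gave a sufficient condition for this to be possible at a prescribed level of their normal statistic. Allowing real counts, as they do, we replace it by a necessary and sufficient condition in closed form, for every $k$. For the likelihood ratio and Pearson statistics we show that only decompositions of one extreme form need be considered, even when the success rates of the strata are confined to a prescribed interval. For the likelihood ratio the best decomposition is the unique solution of at most four equations. Finally, for integer counts, unconfined rates, fixed $k$ and large tables with no relatively small entry, we find the smallest attainable posterior error probability, or Fisher $p$-value, to within a constant factor.
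\end{abstract}

\section{Introduction}

Whoever is allowed to choose the subgroups has gone a long way toward choosing the conclusion. In the constructed example of Table 1, treatment $A$ succeeds in 60 cases out of 100 and treatment $B$ in only 40. Yet once the patients have been sorted into two strata, $B$ wins in both. A skeptic may hope that such contrived victories will at least fail a test of significance. To judge that hope, one has to know the best that the sorter can do.

\begin{table}[htbp]
\caption{A Constructed Reversal}
\begin{center}
\begin{tabular}{l c c c}
&Stratum 1&Stratum 2&Total\\
$a\equiv$ $A$ successes&60&0&60\\
$b\equiv$ $A$ failures&20&20&40\\
$c\equiv$ $B$ successes&20&20&40\\
$d\equiv$ $B$ failures&0&60&60\\
\multicolumn{4}{c}{$60/100>40/100$, but $60/80<20/20$ and $0/20<20/80$}
\end{tabular}
\end{center}
\end{table}

Reversal under pooling is classical [2] [4] [10]. The question of a maximal disaggregation appears already in Zidek [11], a note which we have not been able to consult and on which nothing below depends. Hadjicostas [5] found the limiting proportion of two-stratum subdivisions that show the paradox, and sensitivity analysis [3] [7] [9] bounds the effect that a hidden variable can have on a risk ratio.

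The closest work is that of Percus and Percus [8], who asked how \emph{significant} the reversed conclusions can be made. Their answer, Eq.~(5.7) of [8], is a level that can be reached in both of two strata. They do not claim that it is the best one, and we know of no later improvement. Here we determine the best level, for any number of strata. Theorem 1 does so for their own statistic. Since that statistic can be badly fooled, Theorems 2 and 3 turn to the likelihood ratio and Pearson statistics. These three results allow real counts. Theorem 4 treats whole patients and the exact Bayesian confidence from which [8] starts, for large tables of non-degenerate proportions.

\section{Inverse Simpson Decompositions}

A \emph{table} is a quadruple $(a,b,c,d)$ of nonnegative real numbers, with the meanings shown in Table 1. We write $\bar x=1-x$ and
\begin{equation}
\begin{gathered}
N_A=a+b,\qquad N_B=c+d,\qquad n=N_A+N_B,\\
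P_A=a/N_A,\qquad P_B=c/N_B,\qquad P=(a+c)/n.
\end{gathered}
\end{equation}
The table \emph{favors} $B$ if $bc>ad$. In that case $b,c>0$ and $P_A<P<P_B$.

The initial data will always be a table $T$ with four positive entries and $P_A\ge P_B$. Its total is denoted by $N$, and $\gamma=N_A/N$. A \emph{reversal} is a decomposition $T=T_1+\dots+T_k$, $k\ge2$, into tables that favor $B$. Quantities belonging to the stratum $T_i$ carry the subscript $i$.

Success rates of 0 or 1 invite suspicion, so we allow them to be ruled out. Given
\begin{equation}
0\le\lambda<P_B\le P_A<\mu\le1,
\end{equation}
a reversal is \emph{confined} if all the rates $P_{Ai},P_{Bi}$ lie in $[\lambda,\mu]$. The choice $\lambda=0$, $\mu=1$ imposes nothing and will be called the \emph{unconfined case}. A confined reversal is \emph{extreme} if, after renumbering,
\begin{equation}
P_{Ai}=\lambda\quad(i\ne1),\qquad P_{Bi}=\mu\quad(i\ne2).
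\end{equation}
In the unconfined case this puts all successes of $A$ into one stratum and all failures of $B$ into another. For $k=2$ that is the pattern of Fig.~2 in [8], where it serves to show that a reversal exists. It also recalls the packing of opponents in gerrymandering [6].

Extreme reversals are easily listed. Put
\begin{equation}
a^\circ=\frac{a-\lambda N_A}{\bar\lambda},\quad
d^\circ=\frac{\mu N_B-c}{\mu},\quad
x^\circ=\frac b{\bar\lambda},\quad y^\circ=\frac c\mu .
\end{equation}
Then (2.3) says that
\begin{equation}
\begin{aligned}
T_1&=(a^\circ+\lambda x_1,\ \bar\lambda x_1,\ \mu y_1,\ \bar\mu y_1),\\
T_2&=(\lambda x_2,\ \bar\lambda x_2,\ \mu y_2,\ d^\circ+\bar\mu y_2),\\
T_i&=(\lambda x_i,\ \bar\lambda x_i,\ \mu y_i,\ \bar\mu y_i),\qquad i\ge3,
\end{aligned}
\end{equation}
with $x_i,y_i>0$, $\sum x_i=x^\circ$ and $\sum y_i=y^\circ$. By (2.2), all these tables favor $B$ when $x_1$ is near $x^\circ$ and $y_2$ is near $y^\circ$. So extreme reversals always exist.

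\section{Measures of Significance}

Let $(a,b,c,d)$ be, in this section, any table favoring $B$. For integer counts and independent uniform priors on the true success probabilities $p_A,p_B$, the confidence in $B$ is $1-\Pi$, where
\begin{equation}
\Pi=Pr(p_A\ge p_B\mid a,b,c,d).
\end{equation}
In [8], $\Pi$ is approximated by the normal tail beyond $W^{1/2}$, where $W$ is the Wald statistic
\begin{equation}
W=(P_B-P_A)^2\Big/\Big(\frac{P_A\bar P_A}{N_A}+\frac{P_B\bar P_B}{N_B}\Big),
\end{equation}
taken to be infinite if the denominator vanishes. The level of stratum $i$ is then defined as $C_i'=(W(T_i)/N)^{1/2}$.

Two other standard measures are Pearson's statistic
\begin{equation}
X=\frac{N_AN_B}{n}\frac{(P_B-P_A)^2}{P\bar P}
=\frac{nN_B}{N_A}\frac{(P_B-P)^2}{P\bar P}
=\frac{n(bc-ad)^2}{N_AN_B(a+c)(b+d)}
\end{equation}
and the log likelihood ratio
\begin{equation}
G=nH(P)-N_AH(P_A)-N_BH(P_B),\quad H(p)=-p\ln p-\bar p\ln\bar p .
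\end{equation}
It is $G$ that governs the exact confidence. As we recall in Appendix A,
\begin{equation}
-\ln\Pi=G+O(\ln(n+2))
\end{equation}
uniformly over integer tables favoring $B$.

The statistics $W,X,G$ are homogeneous of degree one. They are also unchanged by the \emph{mirror} $(a,b,c,d)\mapsto(d,c,b,a)$, which preserves the property of favoring $B$ and replaces $[\lambda,\mu]$ by $[\bar\mu,\bar\lambda]$.

\section{The Exact Range of $C'$}

We first settle the problem as posed in [8].

\begin{theorem}
In the unconfined case, let $k\ge2$ and
\begin{equation}
C_A=(\gamma\bar P_A/P_A)^{1/2},\qquad C_B=(\bar\gamma P_B/\bar P_B)^{1/2}.
\end{equation}
Positive real numbers $C_1',\dots,C_k'$ are the levels of a reversal if and only if $C_i'<C_A$ and $C_j'<C_B$ for some $i\ne j$. In particular, a common level $C'>0$ can be realized if and only if
\begin{equation}
C'<\min(C_A,C_B).
\end{equation}
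\end{theorem}

\begin{proof}
In any reversal some stratum $i$ has $P_{Ai}\ge P_A$, and some stratum $j$ has $P_{Bj}\le P_B$. They are different, since otherwise $P_{Ai}\ge P_{Bi}$. Drop the second term of the denominator in (3.2), and use $P_{Bi}\le1$ and $N_{Ai}<N_A$. This gives
\begin{equation}
W(T_i)\le N_{Ai}\bar P_{Ai}/P_{Ai}<N_A\bar P_A/P_A=NC_A^2 .
\end{equation}
The mirror gives $W(T_j)<NC_B^2$.

Conversely, let $i=1$, $j=2$ and $g_l=NC_l'^2$. For $s,x,y>0$,
\begin{equation}
W(s,x,y,0)=x(s+x)/s,\qquad W(0,x,y,s)=y(s+y)/s .
\end{equation}
For $l\ge3$ take $T_l=(\epsilon^2/(g_l-\epsilon),\epsilon,\epsilon,0)$, so that $W(T_l)=g_l$. For small $\epsilon$ the remainder $(a',b',c',d)$ has positive entries and still satisfies $g_1<b'(a'+b')/a'$ and $g_2<c'(c'+d)/d$. Hence there are $x\in(0,b')$ and $y\in(0,c')$ with $x(a'+x)/a'=g_1$ and $y(d+y)/d=g_2$. Take $T_1=(a',x,c'-y,0)$ and $T_2=(0,b'-x,y,d)$.
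\end{proof}

The sufficient bound (5.7) of [8] is the product of $P_A-P_B$ and factors not exceeding 1. It therefore tends to zero as $P_A$ and $P_B$ approach a common value in $(0,1)$, whereas the true threshold (4.2) tends to a positive limit for fixed $\gamma$. In the hospital example of [8], $T=(900,100,800,200)$, the level reported is $C'=.107$, or 4.79 standard deviations. (Substitution in their (5.7) gives us $.066$.) The threshold (4.2) is $.236$, or 10.54 standard deviations.

The same example shows that the matter cannot be left here. The reversal $(900,99,1,0)+(0,1,799,200)$ comes close to the threshold, with $W(T_1)^{1/2}=10.48$. But its first stratum contains a single $B$ patient, and
\[
\Pi(T_1)=\frac{901\cdot902}{1001\cdot1002}\approx.81 .
\]
Maximizing $W$ has led to tables for which the normal approximation is worthless. To learn how much confidence can really be manufactured, we must optimize $G$, and in the end $\Pi$ itself.

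\section{Optimal Realizations of the Inverse Paradox}

Let $\Phi$ be either $G$ or $X$. Write $F_i(x,y)$ for the value of $\Phi$ on the $i$th table of (2.5) with $(x_i,y_i)=(x,y)$, so that $F_i=F_3$ for $i\ge3$. The domain of $F_i$ is the open convex set of $x,y>0$ for which that table favors $B$. For $g>0$ let $K_i(g)=\{F_i\ge g\}$, and put $K_3(0)=\{(0,0)\}$.

\begin{theorem}
Let $\Phi$ be $G$ or $X$, let $k\ge2$, and let $\lambda,\mu$ satisfy (2.2).
\begin{enumerate}
\item[a)] If a confined reversal $(T_i)$ is not extreme, there is an extreme reversal $(T_i')$ with $\Phi(T_i')>\Phi(T_i)$ for every $i$.
\item[b)] Given $g_1,\dots,g_k>0$, a confined reversal with $\Phi(T_l)\ge g_l$ for all $l$ exists if and only if, for some $i\ne j$,
\begin{equation}
(x^\circ,y^\circ)\in K_1(g_i)+K_2(g_j)+K_3\Big(\sum_{l\ne i,j}g_l\Big).
\end{equation}
\end{enumerate}
\end{theorem}

The proof, given in Appendix B, reaches the extreme form by at most $2(k-1)$ explicit transfers of patients. Part b) reduces any number of strata to at most three.

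For the likelihood ratio we can go on to locate the best common level,
\begin{equation}
E_k=\sup\ \min_i G(T_i),
\end{equation}
the supremum being over confined reversals with $k$ strata.

\begin{theorem}
Let $\Phi=G$, let $k\ge2$, and let $\lambda,\mu$ satisfy (2.2). The supremum (5.2) is attained by a reversal that is unique up to numbering. It is the only extreme reversal for which both
\begin{equation}
F_i(x_i,y_i)\qquad\text{and}\qquad
\frac{\partial_xF_i(x_i,y_i)}{\partial_yF_i(x_i,y_i)}
\end{equation}
are independent of $i$. Its strata $T_3,\dots,T_k$ are identical.
\end{theorem}

This is proved in Appendix C. It leaves four equations in $x_1,y_1,x_2,y_2$, or two equations in $x_1,y_1$ when $k=2$.

In the unconfined case everything is elementary. We have $x_i=b_i$ and $y_i=c_i$, and with $s=a,d,0$ for $i=1,2,3$ respectively,
\begin{equation}
\begin{aligned}
\Phi=G:&\quad F_i=\int_0^x\!\!\int_0^y\frac{d\eta\,d\xi}{s+\xi+\eta},\\
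&\quad \partial_xF_i=\ln\Big(1+\frac y{s+x}\Big),\quad
\partial_yF_i=\ln\Big(1+\frac x{s+y}\Big);\\
\Phi=X:&\quad \frac1{F_i}=\frac s{xy}+\frac1{s+x+y}.
\end{aligned}
\end{equation}
For instance, if $a=d$ and $k=2$, then (5.3) is solved by halving $b$ and $c$. Thus Table 1 is optimal for $G$. The following explicit consequences are also derived in Appendix C.

\begin{corollary}
In the unconfined case, put
\begin{equation}
M=\frac{bc}{(\sqrt a+\sqrt d)^2}.
\end{equation}
Every reversal has $\min_iX(T_i)\le M$ and $\min_iG(T_i)\le M$, and some reversal with two strata has $\min_iX(T_i)\ge\frac34M$. Furthermore, with $v=\ln(1+c/b)$, $w=\ln(1+b/c)$ and $I=vb+wc$, we have for fixed $T$, as $k\to\infty$,
\begin{equation}
kE_k=I-2(\sqrt a+\sqrt d)\,(vwI/k)^{1/2}+O(1/k).
\end{equation}
\end{corollary}

So additional strata, which cost nothing on the scale of Theorem 1, do have a price on the scale of $G$.

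It remains to return to whole patients and to $\Pi$. In the unconfined case, let $u_i=\partial_xF_i(x_i,y_i)$ at the optimum of Theorem 3, and put
\begin{equation}
\omega_i=u_i^{-1}\Big/\sum_{j=1}^ku_j^{-1},\qquad\theta=\sum_{i\ge3}\omega_i .
\end{equation}
Thus $0\le\theta<1$, and $\theta=0$ for $k=2$.

\begin{theorem}
In the unconfined case, fix $k\ge2$ and $\delta>0$. There are $N_0$ and $L$, depending only on $k$ and $\delta$, with the following property. Suppose that $T$ has integer entries, all at least $\delta N$, and that $N\ge N_0$. Then every integer reversal that minimizes $\max_i\Pi(T_i)$ is extreme, and the minimum $\Pi^*$ satisfies
\begin{equation}
L^{-1}N^{\theta/2}e^{-E_k}\le\Pi^*\le L\,N^{\theta/2}e^{-E_k}.
\end{equation}
The same holds with Fisher's one-sided $p$-value in place of $\Pi$.
\end{theorem}

The proof occupies Appendix D.

Let us revisit the two hospitals. Solving (5.3) numerically for $k=2$ gives $E_2\approx28.9$, and Table 2 shows a nearby integer reversal. The pooled data support hospital $A$ with an error probability of about $10^{-10}$. Each stratum supports hospital $B$ with an error probability below $2\times10^{-13}$. The manufactured conclusion is thus more convincing, twice over, than the one it displaces.

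\begin{table}[htbp]
\caption{Nearly Optimal Reversal of the Hospital Data}
\begin{center}
\begin{tabular}{l c c}
&Stratum 1&Stratum 2\\
Treated at $A$&964&36\\
Recovered at $A$&900&0\\
Treated at $B$&533&467\\
Recovered at $B$&533&267\\
$G$&28.95&28.82\\
$\Pi$&$1.7\times10^{-13}$&$1.4\times10^{-13}$
\end{tabular}
\end{center}
\end{table}

\section{Concluding Remarks}

Significance in every stratum is little protection against a stratification chosen after the outcomes are known. If the proportions of the table and the number of strata are held fixed, $E_k$ grows linearly with $N$, so a larger sample only helps the sorter. There is nevertheless a ceiling. No set of subgroups, contrived or genuine, can reverse the pooled result beyond (5.1). Two limitations should be noted: Theorems 1 and 4 cover only unconfined rates, and the argument for Theorem 4 gives no explicit value of $N_0$ or $L$.

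\appendix
\section{Evaluation of (3.1)}

Let $(a,b,c,d)$ be any integer table favoring $B$, and put
\begin{equation}
h(a,b,c,d)=\frac{(a+b)!\,(c+d)!\,(a+c)!\,(b+d)!}{n!\,a!\,b!\,c!\,d!}.
\end{equation}
The following identity is known [1]:
\begin{equation}
\Pi=\sum_{j=0}^{\min(a,d)}h(a-j,\,b+1+j,\,c+1+j,\,d-j).
\end{equation}
To see it, realize $p_A$ as the $(a+1)$st smallest of $N_A+1$ uniform points, and $p_B$ as the $(c+1)$st smallest of $N_B+1$ others. Then $p_A>p_B$ exactly when at most $a$ of the smallest $a+c+1$ points belong to the first group, and this is a hypergeometric tail. Fisher's $p$-value is the same sum with $b,c$ in place of $b+1,c+1$.

In either sum, the ratio of a term to the preceding one is at most $ad/bc<1$. Hence
\begin{equation}
1\le\frac{\Pi}{h(a,b+1,c+1,d)}\le\min\Big(n+1,\ \frac1{1-ad/bc}\Big),
\end{equation}
and the same bounds hold for Fisher's $p$-value divided by $h(a,b,c,d)$. Adding one unit to a cell with content $m$, row sum $r$ and column sum $s$ multiplies $h$ by
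\begin{equation}
\frac{(r+1)(s+1)}{(n+1)(m+1)}.
\end{equation}
Stirling's formula gives $-\ln h=G+O(\ln(n+2))$. Together with (A.3) and (A.4), this proves (3.5) for both measures.

\section{Reduction to the Form (2.3)}

Two facts from calculus will be used here and in Appendix C. First, let a group of size $n$ with $S=nP$ successes vary linearly with a parameter. Then for smooth $\varphi$,
\begin{equation}
(n\varphi(P))''=\varphi''(P)\,(S'-Pn')^2/n .
\end{equation}
Second, let $f$ be continuous on $[0,1]$ and twice continuously differentiable on $[0,1)$. Then
\begin{equation}
f'(0)\ge0\ \text{ and }\ f''>0\text{ at every zero of }f'
\quad\Longrightarrow\quad f(1)>f(0).
\end{equation}
Indeed, $f'>0$ just to the right of 0, and at a first later zero of $f'$ we would have $f''\le0$.

For a table favoring $B$, let $\psi(r)=r\,\partial_a\Phi+\bar r\,\partial_b\Phi$. This is the effect of adding $A$ patients whose success rate is $r$.

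\begin{lemma}
Let $\Phi$ be $G$ or $X$, and let $(a,b,c,d)$ be any table favoring $B$ with $a>0$. Then $\psi(r)$ is a positive multiple of $\rho-r$ for some $\rho\in(P_A,P)$. If $a',b'\ge0$, $(a',b')\ne(a,b)$ and
\begin{equation}
\rho b'-\bar\rho a'\ge\rho b-\bar\rho a,
\end{equation}
then $(a',b',c,d)$ favors $B$ and $\Phi(a',b',c,d)>\Phi(a,b,c,d)$.
\end{lemma}

\begin{proof}
Since $\psi$ is affine, the first claim follows from $\psi(P_A)>0>\psi(P)$. For $G$,
\begin{equation}
\psi(r)=r\ln(P_A/P)+\bar r\ln(\bar P_A/\bar P).
\end{equation}
Thus $\psi(P_A)=D(P_A\|P)$ and $\psi(P)=-D(P\|P_A)$, where $D$ is the Kullback--Leibler divergence. For $X$, adding patients at rate $P$ leaves $P$ fixed and lowers $n/N_A$. The second form in (3.3) therefore gives $\psi(P)<0$. The first form gives
\begin{equation}
\frac{N_A\psi(P_A)}X=\Big(1-\frac b{b+d}\Big)+\Big(\frac{N_A}n-\frac a{a+c}\Big)>0,
\end{equation}
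the last bracket being positive because $bc>ad$.

We next show that the second derivative of $\Phi$ in the neutral direction $(\rho,\bar\rho,0,0)$ is positive. For $G$, (B.1) gives
\begin{equation}
G''=\frac{(\rho-P_A)^2}{N_AP_A\bar P_A}-\frac{(P-\rho)^2}{nP\bar P}.
\end{equation}
Since $N_A\bar P_A=b\le n\bar P$, it suffices that $(\rho-P_A)/\sqrt{P_A}>(P-\rho)/\sqrt P$, that is, $\rho>\sqrt{P_AP}$. Let $m_1$ be the logarithmic mean of $P_A,P$, and $m_2$ that of $\bar P_A,\bar P$. By (B.4), $\rho=m_1/(m_1+m_2)$. The logarithmic mean of two distinct numbers lies strictly between their geometric and arithmetic means. Hence $m_1+m_2<1$, and $\rho>m_1>\sqrt{P_AP}$.

For $X$, put $z=X^{1/2}$, $\eta=nP\bar P$ and $q=(N_A\eta)^{1/2}$. By (3.3), $zq=(bc-ad)/N_B^{1/2}$, which is affine along the line. By (B.1), $\eta''=-2(P-\rho)^2/n<0$, so that
\begin{equation}
\frac{q''}q=\frac{\eta''}{2\eta}-\frac14\Big(\frac1{N_A}-\frac{\eta'}\eta\Big)^2<0 .
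\end{equation}
As $z'=0$ in the neutral direction, $z''=-zq''/q>0$, and hence $X''>0$.

Finally, consider the segment from $(a,b)$ to $(a',b')$. The right side of (B.3) equals $N_A(\rho-P_A)>0$. So all along the segment the $A$ group is nonempty and has rate below $\rho<P_B$, and the table favors $B$. Its first entry is positive except possibly at the far end. The restriction $f$ of $\Phi$ to the segment has $f'(0)\ge0$ by (B.3). Wherever $f'=0$, the segment points along the neutral direction of the current table, so $f''>0$. Now apply (B.2).
\end{proof}

If $a=0$, the same computations give $\partial_b\Phi>0$. In (2.5) we have $\partial_xF_i=\psi(\lambda)$ and $\lambda\le P_{Ai}$. Using the mirror for $y$, we conclude that
\begin{equation}
\partial_xF_i>0,\qquad\partial_yF_i>0 .
\end{equation}
In particular, a strict surplus in one stratum of an extreme reversal can be \emph{shared}: passing a little of its $x_i$ to each of the other strata makes all of them increase.

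\begin{proof}[Proof of Theorem 2]
Suppose that two strata have $P_{Ai},P_{Aj}>\lambda$, and label them so that $\rho_i\le\rho_j$. Transfer from $i$ to $j$ a batch of $A$ patients with success rate $\rho_i$ and size
\begin{equation}
m=N_{Ai}\,\frac{P_{Ai}-\lambda}{\rho_i-\lambda}\in(0,N_{Ai}).
\end{equation}
The new $A$ rate of stratum $i$ is exactly $\lambda$, and that of stratum $j$ lies in $(\lambda,\rho_j)$. The quantity $\rho_ib_i-\bar\rho_ia_i$ is unchanged, while $\rho_jb_j-\bar\rho_ja_j$ grows by $m(\rho_j-\rho_i)\ge0$. By Lemma 1 we again have a confined reversal, and $\Phi$ has strictly increased in both strata.

After at most $k-1$ such transfers only one stratum has $P_{Ai}>\lambda$, and necessarily $P_{Ai}\ge P_A$. The mirrored transfers do not touch the $A$ patients, and they leave only one stratum with $P_{Bj}<\mu$, for which $P_{Bj}\le P_B$. Since $P_A\ge P_B$, we have $i\ne j$, so the reversal is now extreme. If it was not extreme at the outset, at least one transfer was made. Sharing the resulting surplus proves a).

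For b), note that $F_3$ is concave. For $G$ this is because $nH(P)$ is concave by (B.1) and the other terms of (3.4) are linear in $x,y$. For $X$ it follows from
\begin{equation}
F_3=(\mu-\lambda)^2\Big(\frac{xy}{\lambda x+\mu y}+\frac{xy}{\bar\lambda x+\bar\mu y}\Big),
\end{equation}
a sum of multiples of weighted harmonic means. Being also homogeneous, $F_3$ is superadditive. So a) implies that (5.1) is necessary. Conversely, given (5.1), divide the third summand among the strata $l\ne i,j$ in proportion to the $g_l$.
\end{proof}

\section{Evaluation of (5.2)}

\begin{lemma}
Let $\Phi=G$. If $z\ne z'$ lie in the domain of $F_i$ and $F_i(z')\ge F_i(z)$, then $\nabla F_i(z)\cdot(z'-z)>0$.
\end{lemma}

\begin{proof}
By the mirror we may take $i=1$ or $3$. Write $F=F_i$, and let the rates refer to the corresponding table of (2.5), so that $P_B=\mu$. By (B.2) applied to $-F$, it is enough to show that $F''<0$ in the direction $(1,-\sigma)$, where $\sigma=\partial_xF/\partial_yF>0$. Put $t=\mu-P$ and $s=P-P_A$, so that $n/N_A=1+s/t$. By (B.1),
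\begin{equation}
F''=\frac{(P_A-\lambda)^2}{N_AP_A\bar P_A}-\frac{(P-\lambda+\sigma t)^2}{nP\bar P}.
\end{equation}
For $i=3$ the first term is absent, and we are done.

For $i=1$ we have $P_A>\lambda$. From (B.4), and from the bound of a divergence by the corresponding $\chi^2$ distance,
\begin{equation}
\begin{aligned}
\partial_xF&=D(P_A\|P)+(P_A-\lambda)\int_{P_A}^P\frac{dp}{p\bar p}
\ge\frac{(P_A-\lambda)s}{P\bar P_A},\\
\partial_yF&=D(\mu\|P)\le\frac{t^2}{P\bar P}.
\end{aligned}
\end{equation}
Let $R=P/P_A>1$ and $R'=\bar P/\bar P_A<1$. Then $\sigma t\ge(P_A-\lambda)R's/t$ by (C.2), and also $P-\lambda\ge(P_A-\lambda)R$. Therefore
\begin{equation}
\frac{(P-\lambda+\sigma t)^2}{(P_A-\lambda)^2}\ge\Big(R+\frac{R's}t\Big)^2
>RR'\Big(1+\frac st\Big)=\frac{nP\bar P}{N_AP_A\bar P_A},
\end{equation}
which says that $F''<0$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Extend $G$ by zero to the tables that do not favor $B$. The extension is continuous, since (3.4) is continuous and vanishes when $ad=bc$. The decompositions with $\lambda N_{Ai}\le a_i\le\mu N_{Ai}$ and $\lambda N_{Bi}\le c_i\le\mu N_{Bi}$ form a compact set. So $\min_iG(T_i)$ has a maximum on this set. The maximum is positive by Section 2, and hence it is attained at a confined reversal.

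By Theorem 2 any such optimum is extreme. Its levels are equal, or else a surplus could be shared. Its gradients $\nabla F_i$ are parallel, or else a small transfer of $(x,y)$ between two strata would raise both, after which we could share. So the two quantities in (5.3) are independent of $i$.

Conversely, let $z_i=(x_i,y_i)$ be an extreme reversal for which they have common values $g$ and $\sigma$. Let $(z_i')$ be any extreme reversal with all levels at least $g$. By Lemma 2, $(\sigma,1)\cdot(z_i'-z_i)\ge0$, with equality only if $z_i'=z_i$. These quantities sum to zero, so $z_i'=z_i$ for all $i$. Hence $g=E_k$ and the optimum is unique. Permuting the strata $3,\dots,k$ shows that they coincide.
\end{proof}

\begin{proof}[Proof of the Corollary]
By Theorem 2, only extreme reversals matter for the upper bounds. For both statistics (5.4) gives $F_i\le xy/s$ when $i=1,2$. So if all levels are at least $g$, then
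\begin{equation}
x_1y_1\ge ag,\qquad x_2y_2\ge dg .
\end{equation}
By Cauchy--Schwarz, $\sqrt{x_1y_1}+\sqrt{x_2y_2}\le\sqrt{bc}$, and thus $g\le M$.

Now take $k=2$ and $(x_1,y_1)=t(b,c)$, with $t=\sqrt a/(\sqrt a+\sqrt d)$. Then $a/(x_1y_1)=1/M$. Since $bc\le ad$ we have $M\le a$, and so $a+x_1+y_1\ge a+2\sqrt{aM}\ge3M$. By (5.4), $X(T_1)\ge\frac34M$. The same argument applies to $T_2$.

For (5.6), put $\Lambda=2\sqrt{vw}\,(\sqrt a+\sqrt d)$. The tangent plane of the concave function $F_3$ at $(b,c)$ is $vx+wy$, so $F_3\le vx+wy$. With (C.4), this gives at the optimum
\begin{equation}
I=\sum_i(vx_i+wy_i)\ge(k-2)E_k+\Lambda\sqrt{E_k}.
\end{equation}
In the other direction, for small $g>0$ take
\[
(x_i,y_i)=\sqrt{sg}\,(1+\kappa\sqrt g)\,\big(\sqrt{w/v},\sqrt{v/w}\big),
\]
with $s=a,d$ for $i=1,2$, and $\kappa=(\sqrt{w/v}+\sqrt{v/w})/\sqrt{\min(a,d)}$. Then $F_i\ge x_iy_i/(s+x_i+y_i)\ge g$. The rest of $(b,c)$ has $F_3=I-\Lambda\sqrt g+O(g)$, and we divide it equally among the other strata. Hence there is a constant $C$ such that $E_k\ge g$ whenever $g$ is small and $(k+C)g+\Lambda\sqrt g\le I$. Solving this inequality and (C.5) gives $kE_k=I-\Lambda\sqrt{I/k}+O(1/k)$ from both sides.
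\end{proof}

\section{Passage to Integer Counts}

Here we prove Theorem 4. Write $\Psi=-\ln\Pi$. Everything below applies equally to Fisher's $p$-value. By compactness, it suffices to consider a sequence of initial tables with $N\to\infty$ and $T/N\to\tau$. Along it we must show that optimal integer reversals are eventually extreme, and that
\begin{equation}
-\ln\Pi^*=E_k-\tfrac\theta2\ln N+O(1).
\end{equation}
The limit $\tau$ has positive entries and $P_A\ge P_B$. Let $(\tau_i)$ be its optimal reversal. Let $(T_i^*)$ be the optimal real reversal of $T$, with coordinates $z_i$ in (2.5), and let $(U_i)$ be an optimal integer reversal of $T$.

\medskip\noindent\emph{Location of the optimum.}
Describe a decomposition by the fractions of each of the four cells that go to each stratum. These fractions range over a fixed compact set, and $\min_iG(T_i)$, with $G$ extended by zero, is jointly continuous in them and in $T$. Hence $E_k(T)/N\to E_k(\tau)$. By the uniqueness in Theorem 3, any reversals with $\min_iG\ge E_k-o(N)$ converge to $(\tau_i)$ after renumbering and division by $N$.

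In particular $T_i^*/N\to\tau_i$. By (5.4), within $o(N)$ of $z_i$ the first derivatives of $F_i$ tend to positive limits, and the second derivatives are $O(1/N)$. Rounding the $z_i$ to integers, with their sum preserved, therefore changes each $G$ by $O(1)$. By (3.5) and the optimality of $(U_i)$,
\begin{equation}
G(U_i)\ge E_k-O(\ln N)\qquad\text{for all }i,
\end{equation}
and so $U_i/N\to\tau_i$ as well.

\medskip\noindent\emph{The optimum is extreme.}
In $\tau_i$ all margins are positive, $bc>0$ and $ad=0$. For integer tables $V$ with $V/N\to\tau_i$, (A.3) and (A.4) thus give
\begin{equation}
\Psi(V)=-\ln h(V)+\kappa_i+o(1),
\end{equation}
where $\kappa_i$ depends only on $\tau_i$. By (A.4), unit changes of such a table have the following effects.
\begin{enumerate}
\item[a)] Adding an $A$ failure raises $\Psi$ by $u_i+o(1)$, and $u_i$ has a positive limit.
\item[b)] Adding a unit to a cell that is positive in $\tau_i$ changes $\Psi$ by $O(1)$.
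\item[c)] Removing a unit from a cell that is zero in $\tau_i$ raises $\Psi$ by an amount tending to infinity.
\end{enumerate}
Suppose that, for infinitely many $N$, some $U_i$ with $i\ne1$ contains an $A$ success. Move that patient to stratum 1, and move $m$ of the $A$ failures of stratum $i$ to each of the other strata. If $m$ is a sufficiently large constant, a) and b) show that $\Psi$ rises in each of the other strata for large $N$. By c) it rises in stratum $i$ too. This contradicts optimality. A $B$ failure outside stratum 2 is excluded in the same way. So $(U_i)$ is eventually extreme.

\medskip\noindent\emph{The optimal value.}
Let $\epsilon_i=0$ for $i=1,2$ and $\epsilon_i=1$ for $i\ge3$. For an integer stratum $V$ of the $i$th form in (2.5), with $V/N\to\tau_i$, we have
\[
h(V)=\frac{(s+x)!\,(s+y)!}{s!\,(s+x+y)!},
\]
with $s=a$, $d$ or $0$ as in (5.4). Stirling's formula and (D.3) give
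\begin{equation}
\Psi(V)=G(V)-\tfrac{\epsilon_i}2\ln N+O(1).
\end{equation}
Starting from $(T_i^*)$, add $(\epsilon_i-\theta)(\ln N)/(2u_i)$ to $x_i$. These shifts sum to zero by (5.7). After rounding, (D.4) shows that every stratum has $\Psi=E_k-\frac\theta2\ln N+O(1)$. This gives the lower bound in (D.1).

For the upper bound, let $z_i'$ be the coordinates of $U_i$, and let $\sigma$ be the common ratio in (5.3). Write
\begin{equation}
z_i'-z_i=\ell_i\,(1,0)+t_i\,(1,-\sigma).
\end{equation}
Then $\sum\ell_i=0$, both $\ell_i$ and $t_i$ are $o(N)$, and $\nabla F_i(z_i)\cdot(z_i'-z_i)=u_i\ell_i$. By (5.4), $\partial_x^2F_i<0$, $\partial_y^2F_i<0$, and $\partial_x\partial_yF_i\ge1/N$ on the segment from $z_i$ to $z_i'$. So the second derivative in the direction $(1,-\sigma)$ is at most $-2\sigma/N$ there, and $\sigma$ has a positive limit. Taylor's formula now yields constants $C,C_1$ such that
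\begin{equation}
G(U_i)-E_k\le u_i\ell_i+\frac{-\sigma t_i^2+C|t_i\ell_i|+C\ell_i^2}N
\le u_i\ell_i+\frac{C_1\ell_i^2}N .
\end{equation}
Since $\ell_i=o(N)$, comparison with (D.2) gives $\ell_i\ge-O(\ln N)$ for every $i$. The $\ell_i$ sum to zero, so $|\ell_i|=O(\ln N)$.

Average (D.6) with the weights $\omega_i$. The products $\omega_iu_i$ are all equal, so the linear terms cancel and $\sum\omega_iG(U_i)\le E_k+o(1)$. By (D.4),
\begin{equation}
\min_i\Psi(U_i)\le\sum_i\omega_i\Psi(U_i)\le E_k-\tfrac\theta2\ln N+O(1).
\end{equation}
This completes the proof of (D.1), and of Theorem 4. \qed

\end{document}
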